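# Dynamic Pricing and Demand Learning on an Arbitrary Network of Products: Minimax Regret and the Cost of Nonnegative Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller prices $N$ products for $T$ periods while learning a linear demand model whose price effects lie on a directed network. Keskin, Simchi-Levi and Talwai (2021) give a regret bound of $\tilde O(\sqrt{sNT})$ for networks with $s$ links, taking the price set to be a Euclidean ball as a simplification. We determine the minimax regret, up to logarithmic factors and for large $T$, for every known network and every downward-closed, quadratically convex set of nonnegative prices. The rate is the sum of two explicit terms. One is the cost of estimating the revenue gradient. The other is new, and we prove it necessary by matching moments under adaptive pricing. On the nonnegative part of the ball, it forces regret $\tilde\Omega(\sqrt{sT})$ on every network with $s$ links. This fails on the full ball, so the simplification changes the problem. If $\sqrt N$ products influence all the others, the rate is $N^{3/4}\sqrt T$ with nonnegative prices and $N^{5/8}\sqrt T$ with signed prices.

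## 1. Introduction

A seller with a large catalog may know which prices can affect which demands without knowing the size or sign of the effects. These relationships need not be mutual. Discounting a leading brand can move the sales of many minor products whose own prices do not affect that brand.

Keskin et al. (2021) ask how such a network affects the cost of demand learning, and answer with upper bounds for three classes of networks. We ask how far their bounds can be lowered, one network at a time. The answer depends on the direction of the links and on whether prices are allowed to be negative.

### 1.1. Related Work

Keskin and Zeevi (2014) and den Boer (2014) study the dependence of multi-product regret on $T$, and Mueller et al. (2019) treat low-rank demand. Keskin et al. (2021) state bounds of $\tilde O(\sqrt{sNT})$ under $L_0$ sparsity and $\tilde O(N\sqrt T)$ under off-diagonal or spectral sparsity.

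Graph-dependent bounds also appear for bandits with interference (Agarwal et al. 2024, Jamshidi et al. 2025). The closest result is that of Wang et al. (2026). For a known network, binary actions and a reward that is *linear* in the action, they obtain the rate $\sqrt T\sum_j\sqrt{\rho_j}$, where action $j$ affects $\rho_j$ outcomes. Our first term equals theirs on the cube. Revenue is quadratic, however, and our second term can be polynomially larger.

We borrow several techniques.

- Moment matching comes from functional estimation (Lepski et al. 1999, Cai and Low 2011, Wu and Yang 2019). The use of rectangles inside quadratically convex sets follows Donoho et al. (1990).
- Theorem 2(a) is a coordinatewise testing argument of the kind used by Shamir (2013).
- Our first policy is phased elimination with an optimal design (Kiefer and Wolfowitz 1960, Lattimore and Szepesvári 2020), using a compound determinant criterion (Läuter 1974).
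- The lower bound on the full ball adapts the idea of Rajaraman and Han (2026) of hiding a target behind an unknown linear map.
- The matching policy uses Oja's (1982) iteration to detect curvature, as in Allen-Zhu (2018), and the convex reformulation of the trust-region problem (Ho-Nguyen and Kılınç-Karzan 2017).

### 1.2. Overview of Main Contributions

First, we give a policy for every network and convex price set (Theorem 1). Second, we prove a matching lower bound for every network and a broad class of nonnegative price sets (Theorem 2). In that class the minimax regret is

$$
\tilde\Theta\bigg(\sqrt T\,\max_{p\in\mathcal P}\Big\{\sum_j\Big(\sum_{i:\ j\text{ affects }i}p_i^2\Big)^{1/2}+\sum_i p_i\sqrt{\#\{j:\ j\text{ affects }i\}}\Big\}\bigg).
$$

Third, we deduce that for $s\ge 2N$ the $L_0$ bound of Keskin et al. (2021) can be improved by a factor $\sqrt{s/N}$, and by no more, up to logarithms. Fourth, we show that signed prices reduce the rate to the geometric mean of the first term and the full sum. We give networks on which this reduced rate is optimal (Theorem 3).

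## 2. Model and Preliminaries

Let $\mathbb B$ be the unit Euclidean ball in $\mathbb R^N$. The price set $\mathcal P\subset L\mathbb B$ is compact and convex with nonempty interior. In period $t$ the seller charges $p_t\in\mathcal P$ and observes the demand $d_0+D_t$, where

$$
D_t=\Theta p_t+\epsilon_t .
$$

The baseline $d_0\in(0,\infty)^N$ is known. The matrix $\Theta$ is unknown, with operator norm $\|\Theta\|\le K$. The shocks $\epsilon_{t,i}$ are independent standard Gaussians.

Expected revenue is $r(p)=p\cdot(d_0+\Theta p)$. As in Keskin et al. (2021), it need not be concave. Let $p^*$ maximize $r$ on $\mathcal P$. We call $g(p)=r(p^*)-r(p)$ the *gap* of $p$. The pseudo-regret is $\Delta_T=\sum_{t\le T}g(p_t)$.

### 2.1. Product Networks

A network is a set of links $E\subset[N]^2$ containing every $(i,i)$. The link $(i,j)$ means that price $j$ may affect demand $i$. Write

$$
S_i=\{j:(i,j)\in E\},\qquad s_i=|S_i|,\qquad I_j=\{i:(i,j)\in E\}.
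$$

The minimax regret is

$$
\mathfrak R_T(E,\mathcal P)=\sup_{d_0}\ \inf_{\text{policies}}\ \sup_{\Theta}\ \mathbb E\Delta_T ,
$$

where $\Theta$ ranges over matrices supported on $E$ with $\|\Theta\|\le K$. Policies may be randomized, and they know $E,\mathcal P,K,T$ and $d_0$.

Our running example is the *leader network* $E_m=\{(i,j): j\le m\text{ or }j=i\}$, in which $m$ leading prices affect every demand.

### 2.2. Price Sets and Network Complexity

For $h\in\mathbb R^N_+$ define

$$
A(h)=\sum_j\Big(\sum_{i\in I_j}h_i^2\Big)^{1/2},\qquad B(h)=\sum_i h_i\sqrt{s_i}.
$$

Let $\mathcal W$ be the convex hull of $\{p^2:p\in\mathcal P\}$, with squares and square roots taken coordinatewise. Set

$$
A=\max_{w\in\mathcal W}A(\sqrt w),\qquad B=\max_{w\in\mathcal W}B(\sqrt w),\qquad \Phi=\max_{w\in\mathcal W}\{A(\sqrt w)+B(\sqrt w)\}.
$$

These are concave maximization problems, and $\max\{A,B\}\le\Phi\le A+B$.

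We call $\mathcal P\subset\mathbb R^N_+$ *regular* if $\{p^2:p\in\mathcal P\}$ is convex and $\mathcal P$ contains the box $[0,p]$ whenever it contains $p$. For such sets, $\Phi=\max_{p\in\mathcal P}\{A(p)+B(p)\}$. Examples are boxes $[0,h]$, nonnegative parts of $\ell_q$ balls with $q\ge2$, and their intersections.

On the cube $[0,1]^N$, we have $A=\sum_j\sqrt{|I_j|}$ and $B=\sum_i\sqrt{s_i}$. The ball $\mathbb B$ and its nonnegative part $\mathbb B^+$ have the same $\mathcal W$. For both,

$$
\sqrt N\le A\le N,\qquad B=\sqrt{|E|}.
$$

### 2.3. Pricing by Phased Elimination

Let $\delta_k=2^{-k}KL^2$ and

$$
\mathcal X_0=\{p\in\mathcal P:\ d_0\cdot p\ge\max_{q\in\mathcal P}d_0\cdot q-3\delta_0\}.
$$

In phase $k\ge1$, the seller uses Lemma 2 below, with the smallest sufficient $n$, to obtain an estimate $\hat r$ with accuracy $\delta_k$ on $\mathcal X_{k-1}$. It then keeps

$$
\mathcal X_k=\{p\in\mathcal X_{k-1}:\ \hat r(p)\ge\max_{\mathcal X_{k-1}}\hat r-3\delta_k\}.
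$$

If this set does not span $\mathbb R^N$, the seller charges one of its points in all remaining periods.

**Remark 1 (Notation).** We write $\ell=\log(2NT)$. The letters $c,C$ denote positive absolute constants that may change between lines. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\ell$ and treat $K$ as fixed. For $\Sigma\succ0$ and $S\subset[N]$, $\Sigma_S$ is the principal submatrix, and $\Gamma_S$ is $\Sigma_S^{-1}$ padded with zeros to size $N\times N$.

## 3. Analysis

The seller runs $N$ regressions with different regressors, all on the same prices. Our first lemma gives one design that serves them all. Property (iii) is the essential one, since it holds whatever the shape of the set of surviving prices.

**Lemma 1.** *Let $\mathcal X$ be compact and span $\mathbb R^N$. Let $a_j>0$ and $c_i\ge0$ satisfy $\sum_j a_j\le1$ and $\sum_i c_is_i\le1$. There are a distribution $\mu$ on at most $2N^2$ points of $\mathcal X$, with $\Sigma=\mathbb E_\mu xx^\top\succ0$, and a matrix $M\succ0$ such that*

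*(i) $x^\top Mx\le2$ for all $x\in\mathcal X$;*

*(ii) $\sum_ic_i\Gamma_{S_i}\preceq M$;*

*(iii) $\operatorname{tr}(M^{-1}\Gamma_S)\le\sum_{j\in S}1/a_j$ for every $S\subset[N]$.*

**Lemma 2.** *Let $\mathcal X\subset\mathcal P$ be compact and span $\mathbb R^N$, and let $n\ge1$. By charging at most $n+2N^2$ prices from $\mathcal X$, the seller can compute a quadratic $\hat r$ such that, with probability at least $1-T^{-2}$,*

$$
\sup_{p\in\mathcal X}|\hat r(p)-r(p)|\le C\Phi\ell/\sqrt n .
$$

**Theorem 1.** *For every $E$, $\mathcal P$ and $T$, phased elimination satisfies*

$$
\mathbb E\Delta_T\le C\Phi\ell\sqrt T+CKL^2\min\{N^2,T\}.
$$

*The same holds for independent centered shocks with $\mathbb E|\epsilon_{t,i}|^k\le k!\,\sigma^2Q^{k-2}/2$ for $k\ge2$, with $C$ depending on $\sigma$ and $Q$. If $d_0$ is unknown and $\|d_0\|\le D$, a modified policy satisfies the bound with $KL^2+DL$ in place of $KL^2$.*

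Keskin et al. (2021) expect that an unknown baseline leaves the rates unchanged. The last statement confirms this wherever Theorem 1 is tight.

### 3.1. Analysis of Nonnegative Prices

Consider a price that lowers all the demands it affects, and another that slightly raises most of them. If their coefficients have matching moments, the seller cannot tell them apart until it has experimented enough to resolve individual coefficients. Observing many affected products barely helps.

**Lemma 3.** *Let $k\ge1$ be an integer and $u=1/(4k^2)$. There are laws $\nu_0$ on $[-1,0]$ and $\nu_1$ on $[-1,0]\cup\{u\}$, with $\nu_1(\{u\})\ge3/4$, for which the following holds.*

*Fix a demand model, a set $I\subset[N]$ and $\tau>0$. Add $\beta_ix_t/\sqrt\tau$ to the demand of each $i\in I$, where $x_t$ is a fixed scalar function of $p_t$. Let $P_a$ be the law of the history when the $\beta_i$ are drawn once, independently, from $\nu_a$. Then every policy satisfies*

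$$
\Big|P_1\Big(\sum_{t\le T}x_t^2>\tau\Big)-P_0\Big(\sum_{t\le T}x_t^2>\tau\Big)\Big|\le N2^{(1-k)/2}.
$$

**Theorem 2.** *Suppose $[0,h]\subset\mathcal P$ with all $h_i>0$. There is a threshold $T_0$, polynomial in $N$, $L$, $1/K$ and $1/\min_ih_i$, such that for every $E$ and $T\ge T_0$:*

*(a) $\mathfrak R_T(E,\mathcal P)\ge cA(h)\sqrt T$.*

*(b) If $\mathcal P\subset\mathbb R^N_+$, then $\mathfrak R_T(E,\mathcal P)\ge cB(h)\sqrt T/\log^3(2N)$.*

For regular $\mathcal P$, choose a positive $h\in\mathcal P$ with $A(h)+B(h)\ge\Phi/2$. Theorems 1 and 2 then give our characterization.

**Corollary 1.** *For every network, every regular price set and all sufficiently large $T$,*

$$
\frac{c\,\Phi\sqrt T}{\log^3(2N)}\le\mathfrak R_T(E,\mathcal P)\le C\,\Phi\sqrt T\log(2NT).
$$

Either term can dominate. On $\mathbb B^+$, the network consisting of the diagonal and one full row has $A\asymp N$ and $B\asymp\sqrt N$. The leader network has $A=m+\sqrt{N-m}$ and $B\asymp\sqrt{mN}$. On the cube, the leader network with $m\asymp\sqrt N$ has regret $\tilde\Theta(N^{5/4}\sqrt T)$, whereas the rate for a linear reward is $N\sqrt T$.

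### 3.2. Analysis of $L_0$ and Off-Diagonal Sparsity

Theorem 1 with $E=[N]^2$ requires no knowledge of the network, and Theorem 2(a) applies to the full ball.

**Corollary 2.** *Let $\mathcal P=\mathbb B$ and let $T$ be sufficiently large.*

*(a) The minimax regret is $\tilde\Theta(N\sqrt T)$ over matrices with at most $s$ nonzero entries in unknown positions, for each $s\ge2N$. The same rate holds over matrices with off-diagonal entries $O(1/N)$.*

*(b) If $E$ is known and symmetric, then $\mathfrak R_T(E,\mathbb B)=\tilde\Theta(A\sqrt T)$. The matrix $\Theta$ need not be symmetric.*

Keskin et al. (2021) argue that $N\sqrt T$ is optimal by adding $N$ single-product lower bounds. Part (a) confirms the rate, but on the ball it arises from cross effects. For diagonal $\Theta$, Theorem 1 gives $\tilde O(\sqrt{NT})$ for large $T$.

### 3.3. Analysis of Signed Prices

On the full ball, the near-optimal prices are described by an ellipsoid even when revenue is not concave.

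**Lemma 4.** *Let $\mathcal P=\mathbb B$, $\lambda>0$ and $\mathcal G=\{p\in\mathbb B: g(p)\le\lambda\}$. There is an invertible matrix $F$ such that $\mathcal G-\mathcal G\subset F\mathbb B$ and every $z\in F\mathbb B$ can be written as*

$$
z=\alpha_1q_1+\alpha_2q_2+\alpha_3q_3,\qquad \alpha_1+\alpha_2+\alpha_3=0,\quad|\alpha_l|\le48, \tag{1}
$$

*with $q_1,q_2,q_3\in\mathcal G$.*

This lets the seller find a good price without estimating revenue uniformly. The cost of the search depends only on $A$.

**Lemma 5.** *Let $\mathcal P=\mathbb B$, $\lambda>0$ and $1\le n\le T$. Suppose the seller knows compact sets with $p^*\in\mathcal X'\subset\{g\le\lambda\}\subset\mathcal X\subset\mathcal X_0$. After charging $O(n\ell^3)$ prices in $\mathcal X$, it can output a random $\hat p\in\mathbb B$ with*

$$
\mathbb Eg(\hat p)\le C(1+K)A\ell/\sqrt n .
$$

**Theorem 3.** *For $T$ above a threshold polynomial in $N$ and $1/K$:*

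*(a) Every network satisfies $\mathfrak R_T(E,\mathbb B)\le C(1+K)\ell^3\sqrt{A\Phi T}$.*

*(b) For $1\le m\le N/3$, $\ \mathfrak R_T(E_m,\mathbb B)\ge c\,m^{3/4}N^{1/4}\sqrt T$.*

For $\sqrt N\le m\le N/3$ we have $A\asymp m$ and $\Phi\asymp\sqrt{mN}$, so the two bounds match. The table lists the coefficient of $\sqrt T$, up to logarithms.

| Leader network | $\sqrt N\le m\le N/3$ | $m\asymp\sqrt N$ |
|---|---|---|
| Bound of Keskin et al. (2021), support unknown | $m^{1/2}N$ | $N^{5/4}$ |
| Minimax rate on $\mathbb B^+$ | $m^{1/2}N^{1/2}$ | $N^{3/4}$ |
| Minimax rate on $\mathbb B$ | $m^{3/4}N^{1/4}$ | $N^{5/8}$ |
| First term $A$ alone | $m$ | $N^{1/2}$ |

The smaller price set is thus polynomially harder. On neither set does the first term give the rate.

## 4. Discussion

With nonnegative prices, the cost of learning depends both on the demands that each price affects and on the number of prices that affect each demand. With signed prices, part of the second cost can be avoided.

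Our results have limits. The lower bounds are minimax statements, and their instances have slopes that shrink with $T$. Theorems 2(b) and 3(b) therefore do not cover a seller who is promised a fixed amount of strong concavity. We make no claim of computational efficiency, and we do not treat spectral sparsity. Finally, on the full ball we have determined the rate when $B=O(A)$ and for the leader networks in the table. A formula for every directed network on that set remains open.

## 5. Proofs

### Proof of Lemma 1

Relabel so that $a_1\ge\dots\ge a_N$, and put $a_{N+1}=0$. Let $\Sigma$ maximize

$$
\sum_k(a_k-a_{k+1})\log\det\Sigma_{[k]}+\sum_ic_i\log\det\Sigma_{S_i}
$$

over the convex hull of $\{xx^\top:x\in\mathcal X\}$. Since $a_N>0$ and $\mathcal X$ spans $\mathbb R^N$, we have $\Sigma\succ0$. Carathéodory's theorem gives $\mu$.

The gradient of the objective is $M=M_0+\sum_ic_i\Gamma_{S_i}$, where $M_0=\sum_k(a_k-a_{k+1})\Gamma_{[k]}\succ0$. This gives (ii). First-order optimality gives (i):

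$$
x^\top Mx\le\operatorname{tr}(M\Sigma)=\sum_ja_j+\sum_ic_is_i\le2 .
$$

For (iii), note that $\Pi_S=\Sigma^{1/2}\Gamma_S\Sigma^{1/2}$ is the orthogonal projection onto the span of $\{\Sigma^{1/2}e_j:j\in S\}$. Summation by parts shows that

$$
Z:=\Sigma^{1/2}M_0\Sigma^{1/2}=\sum_ka_k(\Pi_{[k]}-\Pi_{[k-1]}).
$$

Apply Gram–Schmidt to the vectors $\Sigma^{1/2}e_j$, $j\in S$, in increasing order. The resulting unit vector $u_j$ lies in the range of $\Pi_{[j]}$, so $u_j^\top Z^{-1}u_j\le1/a_j$. Hence

$$
\operatorname{tr}(M^{-1}\Gamma_S)\le\operatorname{tr}(M_0^{-1}\Gamma_S)=\operatorname{tr}(Z^{-1}\Pi_S)\le\sum_{j\in S}1/a_j.\qquad\blacksquare
$$

### Proof of Lemma 2

*Weights.* Let $w\in\mathcal W$ attain $\Phi$. All $w_i$ are positive, because $\mathcal W$ contains a positive vector and the square root has infinite slope at zero. Put

$$
b_j=\Big(\sum_{i\in I_j}w_i\Big)^{1/2},\qquad y_i=\sum_{j\in S_i}\frac1{b_j}+\sqrt{\frac{s_i}{w_i}}.
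$$

The vector $y$ is twice the gradient of the objective at $w$, and $y\cdot w=\Phi$. Optimality gives $y\cdot p^2\le\Phi$ on $\mathcal P$. Thus $v_i=\Phi/y_i$ and $a_j=b_j/\Phi$ satisfy

$$
\sum_i\frac{p_i^2}{v_i}\le1\ \text{ on }\mathcal P,\qquad\sum_ja_j\le1,\qquad\sum_iv_is_i\le\Phi^2,\qquad v_i\sum_{j\in S_i}\frac1{a_j}\le\Phi^2. \tag{2}
$$

For later use, take $\mathcal P=\mathbb B$ and maximize $A(\sqrt w)$ alone. All $b_j$ are again positive. First-order optimality against $e_i\in\mathcal W$ shows that $a'_j=b_j/A$ satisfies

$$
\sum_ja'_j=1,\qquad\sum_{j\in S_i}1/a'_j\le A^2\quad\text{for all }i. \tag{3}
$$

*Estimator.* Apply Lemma 1 with the weights $a_j$ of (2) and $c_i=v_i/\Phi^2$. Charge each support point $x$ for $\lceil n\mu(x)\rceil$ periods. Obtain row $i$ of $\hat\Theta$ by least squares on the prices in $S_i$, and let $\hat r$ be the revenue under $\hat\Theta$. The error in row $i$ is $\sum_t\epsilon_{t,i}z_{ti}$, for deterministic vectors with $\sum_tz_{ti}z_{ti}^\top\preceq\Gamma_{S_i}/n$. Therefore

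$$
Y:=\operatorname{diag}(\sqrt v)(\hat\Theta-\Theta)M^{-1/2}=\sum_{t,i}\epsilon_{t,i}Y_{ti},\qquad Y_{ti}=\sqrt{v_i}\,e_iz_{ti}^\top M^{-1/2}.
$$

The matrix $\sum Y_{ti}Y_{ti}^\top$ is diagonal, and its entries are at most $\Phi^2/n$ by (iii) and (2). By (ii), $\sum Y_{ti}^\top Y_{ti}\preceq(\Phi^2/n)I$.

We use the following consequence of the matrix Bernstein inequality (Tropp 2012, Theorem 6.2, applied to Hermitian dilations). If both sums have norm at most $b^2$ and the shocks satisfy the moment condition of Theorem 1, then

$$
\Pr(\|Y\|>C(\sigma+Q)bx)\le2Ne^{-x}\qquad\text{for }x\ge1.
$$

Take $x=3\ell$. By (2) and (i), $|p^\top(\hat\Theta-\Theta)p|\le\sqrt2\,\|Y\|$ on $\mathcal X$. $\blacksquare$

### Proof of Theorem 1

At most $T$ phases begin, so with probability at least $1-1/T$ every estimate has its prescribed accuracy. Also $|r(p)-d_0\cdot p|\le\delta_0$ on $\mathcal P$. On this event, induction gives

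$$
\{g\le\delta_k\}\subset\mathcal X_k\subset\{g\le5\delta_k\}. \tag{4}
$$

In particular, $\mathcal X_k$ has nonempty interior and spans $\mathbb R^N$.

Phase $k$ lasts at most $C\Phi^2\ell^2/\delta_k^2+3N^2$ periods, each with gap at most $10\delta_k$. For any $\delta>0$, the phases with $\delta_k>\delta$ therefore cost at most

$$
C\Phi^2\ell^2/\delta+CKL^2N^2. \tag{5}
$$

The remaining phases cost at most $10\delta T$. Take $\delta=\Phi\ell/\sqrt T$. All prices lie in $\mathcal X_0$, so $\Delta_T\le5KL^2T$ always. This handles both the failure event and the case $T<N^2$.

If $d_0$ is unknown, start from $\mathcal X_0=\mathcal P$ and $\delta_0=KL^2+DL$. Add a constant regressor, indexed by $0$, to every $S_i$. Use Lemma 1 for the vectors $(1,p)$, with weight $1/2$ on coordinate $0$, weights $a_j/2$ on the others, and $c_i=v_i/(2\Phi^2)$. Since $v_i\le\Phi^2$ and $s_i+1\le2s_i$, both variance bounds in Lemma 2 grow by a factor of at most four. The rest is unchanged. $\blacksquare$

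### Proof of Lemma 3

*The two laws.* Let $z_m=(\cos(m\pi/k)-1)/2$ for $0\le m\le k$. Let $L_m$ be the value at $u$ of the corresponding Lagrange basis polynomial. Then $f(u)=\sum_mL_mf(z_m)$ for every polynomial $f$ of degree at most $k$.

The sign of $L_m$ is $(-1)^m$. Apply the identity to $f(z)=\mathsf T_k(1+2z)$, where $\mathsf T_k$ is the Chebyshev polynomial. This gives

$$
\sum_m|L_m|=\mathsf T_k(1+2u)\le\cosh(2k\sqrt u)=\cosh1<5/3.
$$

Let $\nu_0$ put mass $(L_m)_+$ at each $z_m$. Let $\nu_1$ put mass $(-L_m)_+$ at each $z_m$ and mass $1$ at $u$. Since $\sum_mL_m=1$, the two total masses are equal and at most $4/3$. After normalization, the laws share their first $k$ moments and $\nu_1(\{u\})\ge3/4$.

*Removing adaptivity.* Stop the experiment at the horizon, or just before observing the demand of the first period that would take $\sum x_t^2$ above $\tau$. Append one artificial observation $\beta x/\sqrt\tau+\epsilon$, with $x\ge0$ chosen to make the sum of squares exactly $\tau$. This record, together with the seller's random seed, determines the event in the lemma.

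Let $O_t\in\mathbb R^I$ be the observed demand minus the mean of the fixed model. For any $\beta\in\mathbb R^I$, the likelihood ratio of the record against $\beta=0$ is

$$
\exp(\beta\cdot Z-\|\beta\|^2/2),\qquad Z=\tau^{-1/2}\sum_tx_tO_t ,
$$

where the sum includes the artificial observation. This ratio has mean one for every $\beta$. Hence $Z$ is standard Gaussian under $\beta=0$.

The two mixtures have likelihood ratios $\prod_if_a(Z_i)$, where $f_a(z)=\int e^{bz-b^2/2}d\nu_a(b)$. Their total variation distance is at most $\frac N2\mathbb E|f_1(Z_1)-f_0(Z_1)|$. Expanding in Hermite polynomials,

$$
\mathbb E(f_1(Z_1)-f_0(Z_1))^2=\sum_{m>k}\frac{(\mathbb E_{\nu_1}b^m-\mathbb E_{\nu_0}b^m)^2}{m!}\le4\cdot2^{1-k}.
$$

Cauchy–Schwarz completes the proof. $\blacksquare$

### Proof of Theorem 2

We bound the Bayes regret under suitable priors. Put $x_i=p_i/h_i$, so every $x\in[0,1]^N$ is feasible. We specify instances by their mean demands $\bar D_i(x)$, with unspecified mean demands equal to zero. Revenue is $\sum_ih_ix_i\bar D_i(x)$.

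All intercepts below are nonrandom and nonnegative. Zero intercepts are harmless: adding a known $\iota>0$ to each leaves the information unchanged, and its effect on regret vanishes uniformly as $\iota\to0$. Every entry of $\Theta$ will be at most $T^{-1/2}$ times a polynomial in $N$, $L$ and $1/\min_ih_i$. Thus $\|\Theta\|\le K$ for $T\ge T_0$. Write $X_j=\sum_tx_{t,j}^2$.

**Part (a).** Let $\delta=1/(8\sqrt T)$ and let $\xi_j$ be independent uniform signs. Suppose that flipping $\xi_j$ changes the mean demand by a vector of norm $2\delta|x_j|$. We claim that

$$
\mathbb E\Big[\xi_j\sum_tx_{t,j}\Big]\le\tfrac14\mathbb EX_j. \tag{6}
$$

Condition on the other signs. The two Kullback–Leibler divergences between the laws $P_\pm$ equal $2\delta^2\mathbb E_\pm X_j$. Each bounds $\mathsf H^2=\int(\sqrt{dP_+}-\sqrt{dP_-})^2$, so $\mathsf H^2\le2\delta^2\mathbb EX_j$. By Cauchy–Schwarz and $(\sum_tx_{t,j})^2\le TX_j$, the left side of (6) is at most $\mathsf H\sqrt{T\,\mathbb EX_j}$. This proves the claim.

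*Own effects.* Take $\bar D_j=\delta(2-(2-\xi_j)x_j)$ for all $j$. The optimum is $x_j^*=(2+\xi_j)/3$, and the gap is at least $\delta\sum_jh_j(x_j-x_j^*)^2$. Let $\rho_j^2=T^{-1}\mathbb E\sum_t(x_{t,j}-x_j^*)^2$. By (6), $1/3-\rho_j\le(1+\rho_j)^2/4$, which forces $\rho_j\ge1/20$. Hence

$$
\mathfrak R_T\ge c\sqrt T\sum_jh_j. \tag{7}
$$

*Cross effects.* Partition the products into sets $R$ and $U$. For $j\in U$, let $b_j^2=\sum_{i\in I_j\cap R}h_i^2$. Under a uniformly random partition, the triangle inequality gives

$$
\mathbb E\sum_{j\in U}b_j\ge\tfrac14\sum_j\Big(\sum_{i\in I_j\setminus\{j\}}h_i^2\Big)^{1/2}\ge\tfrac14\Big(A(h)-\sum_jh_j\Big).
$$

Fix a partition that does at least this well, and remove from $U$ every $j$ with $b_j=0$. With $\kappa=\delta\sum_{j\in U}b_j$, set

$$
\bar D_j=-\frac{\delta b_j}{2h_j}x_j\quad(j\in U),\qquad\bar D_i=\frac\kappa{h_i}(2-x_i)+\delta\sum_{j\in S_i\cap U}\xi_j\frac{h_i}{b_j}x_j\quad(i\in R).
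$$

Let $e^2=\sum_{i\in R}(x_i-1)^2$. Then

$$
r-\kappa|R|\le-\kappa e^2+\delta\sum_{j\in U}b_j\big(\xi_jx_j+|x_j|e-x_j^2/2\big)\le\delta\sum_{j\in U}b_j\big(\xi_jx_j-x_j^2/4\big).
$$

By (6), the seller's expected total of $r-\kappa|R|$ is at most zero. The clairvoyant can take $x_i=1$ on $R$ and $x_j=\mathbf 1\{\xi_j=1\}$ on $U$, for an expected $\delta\sum_jb_j/4$ per period. Combining this with (7) proves (a).

**Part (b).** For a set $V$, write $h(V)=\sum_{i\in V}h_i$. There is a power of two $s$ such that $R_0=\{i:s\le s_i<2s\}$ satisfies $\sqrt{2s}\,h(R_0)\ge B(h)/\log_2(2N)$. It suffices to prove

$$
\mathfrak R_T\ge c\,h(R_0)\sqrt{sT}/\log^2(2N). \tag{8}
$$

By (7), we may assume $s\ge8$.

*Step 1: selecting products.* Give each link $(i,j)$ with $i\in R_0$ the weight $h_i$. The total weight is at least $s\,h(R_0)$. Call $j$ *heavy* if $|I_j\cap R_0|>2s$.

By Cauchy–Schwarz, the links whose $j$ is not heavy weigh at most $\sqrt{2s}A(h)$. If they weigh at least $s\,h(R_0)/2$, part (a) gives (8). So assume that the links with heavy $j$ weigh at least $s\,h(R_0)/2$.

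Each heavy $j$ affects at least $2s$ members of $R_0\setminus\{j\}$, and each member of $R_0$ is affected by fewer than $2s$ prices. Hall's theorem therefore assigns distinct *partners* $\pi(j)\in I_j\cap R_0\setminus\{j\}$ to the heavy products. Discard the links $(j,j)$ and $(\pi(j),j)$, which weigh at most $2h(R_0)\le s\,h(R_0)/4$.

Color all products independently and uniformly with three colors. Let $R$ contain the members of $R_0$ with color 1. Let $U$ contain the heavy products with color 2 whose partner has color 3. Each remaining heavy link lies in $R\times U$ with probability $1/27$. So we can fix disjoint sets $R,U,\pi(U)$ with

$$
W:=\sum_{j\in U}w_j\ge\frac{s\,h(R_0)}{108},\qquad w_j:=h(I_j\cap R).
$$

Remove from $U$ every $j$ with $w_j=0$.

*Step 2: the prior.* Let $\eta=1/224$. Choose $k=O(\log(2N))$ with $N2^{(1-k)/2}\le\eta$, and take $u,\nu_0,\nu_1$ from Lemma 3. Put

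$$
q=\eta/s,\qquad\tau=16qT,\qquad\gamma=\frac{u}{2\sqrt\tau},\qquad\kappa=8sW.
$$

Form $J\subset U$ by including each element independently with probability $q$. For $j\in U$ and $i\in I_j\cap R$, draw $\beta_{ij}$ independently, from $\nu_1$ if $j\in J$ and from $\nu_0$ otherwise. Write $y_i=\sum_{j\in S_i\cap U}\beta_{ij}x_j$. For $i\in R$ and $j\in U$, set

$$
\bar D_i=\frac{y_i}{\sqrt\tau}-\gamma x_i,\qquad\bar D_j=\frac\gamma{h_j}\Big(2\kappa-\Big(\kappa+\frac{w_j}4\Big)x_j\Big),\qquad\bar D_{\pi(j)}=\frac{\gamma\kappa}{h_{\pi(j)}}\big(2-x_{\pi(j)}-2x_j\big).
$$

These demands use only links of $E$. The normalized revenue $f=r/\gamma-\kappa|U|$ is

$$
f(x)=\sum_{i\in R}h_i\Big(\frac{2x_iy_i}u-x_i^2\Big)-\sum_{j\in U}\Big(\frac{w_j}4x_j^2+\kappa(x_j+x_{\pi(j)}-1)^2\Big).
$$

The partner's price acts as a slack variable. It stops the seller from profiting by charging very high prices for a few members of $J$.

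*Step 3: the clairvoyant.* Take $x_j=\mathbf 1\{j\in J\}$, $x_{\pi(j)}=1-x_j$ and $x_i=\mathbf 1\{y_i=u\}$. We have $y_i=u$ whenever $S_i\cap J$ is a single product whose coefficient is $u$. So

$$
\Pr(y_i=u)\ge\tfrac34|S_i\cap U|\,q(1-2sq)\ge\tfrac12|S_i\cap U|\,q.
$$

Since $\sum_{i\in R}h_i|S_i\cap U|=W$, the expected value of $f$ is at least $qW/2-qW/4=qW/4$.

*Step 4: the seller.* Prices are nonnegative, so $x_iy_i\le u\,x_i\sum_{j\in S_i\cap J}x_j$. The $i$th term of $f$ is therefore at most

$$
h_i\Big(\sum_{j\in S_i\cap J}x_j\Big)^2\le h_i|S_i\cap J|\sum_{j\in S_i\cap J}x_j^2.
$$

Define $Y_j=w_j^{-1}\sum_{i\in I_j\cap R}h_i\,|(S_i\cap J)\setminus\{j\}|$. This variable is independent of the event $\{j\in J\}$, and it satisfies $\mathbb EY_j\le2\eta$ and $1+Y_j\le2s$. The first sum in $f$ is at most $\sum_{j\in J}w_j(1+Y_j)x_j^2$.

If $x_j>2$, then $x_{\pi(j)}\ge0$ gives

$$
\kappa(x_j+x_{\pi(j)}-1)^2\ge\kappa x_j^2/4\ge w_j(1+Y_j)x_j^2.
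$$

Consequently, at every feasible price,

$$
f(x)\le\sum_{j\in U}w_j\Big[\mathbf 1\{j\in J\}(1+Y_j)\min\{x_j^2,4\}-x_j^2/4\Big].
$$

Sum over $t$, and let $\mathcal E_j=\{X_j>\tau\}$. The total of the $j$th bracket is at most

$$
\mathbf 1\{j\in J\}\big(4TY_j+\tau+4T\,\mathbf 1_{\mathcal E_j}\big)-\frac\tau4\mathbf 1_{\mathcal E_j}. \tag{9}
$$

Apply Lemma 3 conditionally on the coefficients of all other members of $U$, and then average. This gives $\Pr(\mathcal E_j\mid j\in J)\le\Pr(\mathcal E_j)+\eta$. The expectation of (9) is thus at most

$$
q(12\eta T+\tau)+(4qT-\tau/4)\Pr(\mathcal E_j)\le28\eta qT=qT/8.
$$

Comparing with Step 3, the Bayes regret is at least $\gamma qWT/8=uW\sqrt{qT}/64$. This proves (8). $\blacksquare$

### Proof of Corollary 2

(a) The complete network has $\Phi\le2N$. Since $\min\{N^2,T\}\le N\sqrt T$, Theorem 1 gives both upper bounds.

For the lower bounds, let $E$ consist of the diagonal and the first row, so $|E|<2N$. Take $h_1^2=1/2$ and $h_i^2=1/(2N)$ for $i>1$. Then $A(h)\ge N/\sqrt2$, and Theorem 2(a) applies. The entries of its instances tend to zero as $T$ grows, so these instances eventually lie in both classes.

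(b) By symmetry of $E$, the inequality $t+1/t\ge2$ and (3),

$$
B^2=|E|\le\sum_{(i,j)\in E}a'_i/a'_j\le A^2.
$$

Now apply Theorems 1 and 2(a). $\blacksquare$

### Proof of Lemma 4

Let $\bar\Theta=(\Theta+\Theta^\top)/2$. The trust-region optimality conditions (Moré and Sorensen 1983) give $\nu\ge0$ with $H=\nu I-\bar\Theta\succeq0$, $d_0=2Hp^*$ and $\nu(1-\|p^*\|^2)=0$. Hence

$$
g(p)=(p-p^*)^\top H(p-p^*)+\nu(1-\|p\|^2).
$$

Let $\rho=\max_{p\in\mathcal G}(1-p\cdot p^*)>0$, attained at $p_1=p^*+z_1$. Define a Euclidean norm by

$$
|z|_*^2=\frac{z^\top Hz}\lambda+\frac{\|z\|^2}\rho+\frac{(z\cdot p^*)^2}{\rho^2},
$$

and choose $F$ with $F\mathbb B=\{|z|_*\le4\}$.

Let $p=p^*+z\in\mathcal G$. Then $z^\top Hz\le\lambda$ and $\|z\|^2\le2-2p\cdot p^*\le2\rho$. Also $|z\cdot p^*|\le\rho$, because $1-p\cdot p^*$ and $1-\|p^*\|^2$ both lie in $[0,\rho]$. Thus $|z|_*\le2$, which gives $\mathcal G-\mathcal G\subset F\mathbb B$.

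Conversely, let $|z|_*\le1/8$ and $q(t)=p^*+z+tz_1$. Since $\|(p^*+p_1)/2\|^2\le1-\rho/2$,

$$
\|q(1/2)\|^2\le1-\frac\rho2+\Big(\frac14+\frac{\sqrt2}8+\frac1{64}\Big)\rho<1.
$$

If $\nu=0$, take $t=1/2$. Otherwise $\|p^*\|=1$ and $q(-1/2)\cdot p^*\ge1-\rho/8+\rho/2>1$, so we can take $|t|\le1/2$ with $\|q(t)\|=1$.

In both cases $g(q(t))\le(1/8+1/2)^2\lambda$, so $q(t)\in\mathcal G$. Finally, $z=q(t)-(1-t)p^*-tp_1$. Multiplying by 32 gives (1). $\blacksquare$

### Proof of Lemma 5

The seller chooses an invertible $F$ such that $\mathcal X'-\mathcal X'\subset F\mathbb B$ and every point of $F\mathbb B$ has the form (1) with $q_l\in\mathcal X$. These requirements involve only known sets, and Lemma 4 shows that they can be met. They imply $\|F\|\le C$. They also imply $\|F^\top d_0\|\le CK$, because $d_0\cdot p$ varies by at most $3K$ on $\mathcal X_0$.

*Step 1: noisy matrix-vector products.* Let $z$ be a combination of at most four points of $\mathcal X$, with coefficients bounded by 48. Charge these points, combine the observations, and add Gaussian noise to bring the variance up to a fixed level. The result is $\Theta z+\zeta$ with $\zeta\sim\mathcal N(0,96^2I)$.

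Next take $\mu$ and $M$ from Lemma 1 for $\mathcal X$, with the weights (3) and $c_i=0$. Charge $x\sim\mu$ and observe $D=\Theta x+\epsilon$. The matrix $\tilde\Theta$ with rows $D_i(\Gamma_{S_i}x)^\top$ has mean $\Theta$.

By (1) and (i), $FF^\top\preceq CM^{-1}$. Using $\|\Theta x\|\le K$, the identity $\Gamma_S\Sigma\Gamma_S=\Gamma_S$ and (iii), we get for every vector $z$

$$
\mathbb E\|F^\top\tilde\Theta^\top z\|^2\le(1+K^2)\sum_iz_i^2\operatorname{tr}(FF^\top\Gamma_{S_i})\le C(1+K^2)A^2\|z\|^2.
$$

Thus five periods yield the unbiased estimate $\frac12F^\top(\Theta z+\tilde\Theta^\top z+\zeta)$ of $F^\top\bar\Theta z$. We call this a *query*.

For $\nu\in[0,K]$, put $Q=Q(\nu)=F^\top(\bar\Theta-\nu I)F$. For $\|u\|\le1$, a query at $z=Fu$ gives $Q_tu+\zeta_t$. The pairs $(Q_t,\zeta_t)$ are i.i.d. with mean $(Q,0)$, and their law does not depend on $u$. Since $N\le A^2$, for $G=C(1+K)A$ we have

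$$
\mathbb E\|Q_tu\|^2\le G^2\|u\|^2\ \text{ for all }u,\qquad\mathbb E\|\zeta_t\|^2\le G^2.
$$

*Step 2: testing for positive curvature.* Let $\gamma=C_1G\ell/\sqrt n$ for a large constant $C_1$. We construct a test that uses $O(n\ell^2)$ queries and may return a distribution $\omega$ on $\mathbb B$. With probability at least $1-T^{-2}$, it has two properties:

- If it returns $\omega$, then $\mathbb E_\omega u^\top Qu>0$.
- If $\lambda_{\max}(Q)\ge\gamma$, it returns some $\omega$.

Let $\eta=1/(100G\sqrt n)$. A *trial* draws $u_0\sim\mathcal N(0,10^{-4}I/N)$ and iterates

$$
u_{t+1}=u_t+\eta(Q_tu_t+\zeta_t).
$$

It stops at the first time $\tau$ with $\|u_\tau\|>1$ or $\tau=n$. If $\tau\ge1$, it proposes the uniform distribution on $u_0,\dots,u_{\tau-1}$.

Suppose $q=\lambda_{\max}(Q)\ge\gamma$, with unit eigenvector $e$. The unstopped recursion gives $u_n=\Pi u_0+w$, where $\Pi$ is the product of the matrices $I+\eta Q_t$ and $(\Pi,w)$ is independent of $u_0$. We have $\mathbb E\,e^\top\Pi e=(1+\eta q)^n$ and

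$$
\mathbb E\|\Pi e\|^2\le(1+2\eta q+\eta^2G^2)^n\le(1+\eta q)^{2n}\exp(10^{-4}).
$$

Note that $\eta q\le\eta G\le1$. By Chebyshev's inequality, with probability at least $0.9$,

$$
e^\top\Pi e\ge\tfrac12(1+\eta q)^n\ge\tfrac12\exp(C_1\ell/200).
$$

On this event, for large $C_1$, the variable $e^\top u_n$ is conditionally Gaussian with standard deviation at least 10. So $\|u_\tau\|>1$ with probability at least $0.8$.

Expanding the squares gives

$$
\|u_\tau\|^2=2\eta\sum_{t<\tau}u_t^\top Qu_t+\|u_0\|^2+2\eta\sum_{t<\tau}u_t^\top\big((Q_t-Q)u_t+\zeta_t\big)+\eta^2\sum_{t<\tau}\|Q_tu_t+\zeta_t\|^2.
$$

The last three terms have expected absolute values at most $10^{-4}$, $0.04$ and $4\cdot10^{-4}$. The middle bound uses orthogonality of martingale increments. By Markov's inequality, their sum exceeds $1/2$ with probability at most $0.1$. Hence, with probability at least $0.7$, the proposal satisfies

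$$
\mathbb E_\omega u^\top Qu\ge\frac1{4\eta n}=\frac{25G}{\sqrt n}.
$$

The test runs $O(\ell)$ trials and evaluates each proposal on fresh queries with $u\sim\omega$. An average of $n$ values of $u^\top(Q_tu+\zeta_t)$ has standard deviation at most $2G/\sqrt n$. The median of $O(\ell)$ such averages is therefore accurate to $10G/\sqrt n$, except with probability $e^{-C\ell}$. The test returns a proposal whose estimate exceeds $10G/\sqrt n$, if there is one. A union bound gives both properties.

*Step 3: making the objective nearly concave.* Run the test at $\nu=0$. If it returns nothing, set $\hat\nu=0$. Otherwise bisect $[0,K]$, moving the left endpoint when the test returns a distribution and the right endpoint when it does not. Stop when the interval has length at most $\gamma$, which takes $O(\ell)$ tests. Let $\hat\nu$ be the left endpoint.

Since $Q(K)\preceq0$, when all tests are correct we have $Q(\hat\nu)\preceq C\gamma I$. Moreover, either $\hat\nu=0$, or we hold a distribution of vectors $z=Fu$ with

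$$
\mathbb E\,z^\top\bar\Theta z>\hat\nu\,\mathbb E\|z\|^2. \tag{10}
$$

*Step 4: optimization.* Fix $p_0\in\mathcal X'$ and write $p=p_0+Fu$. Consider

$$
f(u)=r(p)+\hat\nu(1-\|p\|^2)
$$

on the convex set $\{u:\|u\|\le1,\ \|p\|\le1\}$. This set contains the point $u^*$ corresponding to $p^*$. Queries give unbiased gradients of $f$ with second moment at most $CG^2$.

Run $n$ steps of projected stochastic gradient ascent with step size $1/(G\sqrt n)$. Telescoping $\|u_t-u^*\|^2$, as in Zinkevich (2003), gives

$$
\frac1n\sum_t\mathbb E\,\nabla f(u_t)\cdot(u^*-u_t)\le\frac{CG}{\sqrt n}.
$$

The Hessian of $f$ is $2Q(\hat\nu)\preceq C\gamma I$. A uniformly chosen iterate $u$ therefore has $\mathbb Ef(u)\ge f(u^*)-C\gamma\ge r(p^*)-C\gamma$.

*Step 5: the output.* If $\hat\nu=0$, output $p=p_0+Fu$. Otherwise draw $z$ from the distribution in (10), reweighted by $\|z\|^2$, and put $e=z/\|z\|$. Then $\mathbb E\,e^\top\bar\Theta e\ge\hat\nu$.

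Output $\hat p=p+te$, where $t$ is a random root of $\|p+te\|^2=1$ with conditional mean zero. Then $\mathbb E[t^2\mid p,e]=1-\|p\|^2$, so

$$
\mathbb E[r(\hat p)\mid p]=r(p)+(1-\|p\|^2)\,\mathbb E\,e^\top\bar\Theta e\ge f(u).
$$

Even if a test errs, the conditional mean of $\hat p$ lies in $p_0+F\mathbb B$. Since $p_0\in\mathcal X_0$ and $\|F^\top d_0\|\le CK$, the expected gap is then at most $CK$. Errors thus contribute $O(K\ell/T^2)$, which the stated bound absorbs. $\blacksquare$

### Proof of Theorem 3

**Part (a).** Let $n=\lceil TA/\Phi\rceil$. For large $T$, some $\lambda=\delta_k$ is within a factor of two of $\Phi/\sqrt n$. Run phased elimination through phase $k+3$. By (4), with probability at least $1-1/T$, Lemma 5 applies with $\mathcal X=\mathcal X_k$ and $\mathcal X'=\mathcal X_{k+3}$. Run its procedure, and charge $\hat p$ in all remaining periods.

If no admissible $F$ exists, charge a point of $\mathcal X_0$ instead. By the last paragraph of the preceding proof, a failure of (4) then contributes $O(K)$ to the expected regret. Using (5), the total is at most

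$$
C\Big(\frac{\Phi^2\ell^2}\lambda+KN^2+n\ell^3\lambda+\frac{(1+K)TA\ell}{\sqrt n}\Big).
$$

For large $T$, this is at most $C(1+K)\ell^3\sqrt{A\Phi T}$.

**Part (b).** Let $n=N-m-1$, so that $n\ge N/3\ge m$. Write $p=(x,y,z)\in\mathbb R^m\times\mathbb R\times\mathbb R^n$. As in the proof of Theorem 2, we may take $d_0=0$. For a small constant $c_1\le1/2$, put

$$
\delta=\frac{c_1m^{3/4}n^{1/4}}{\sqrt T},\qquad\lambda=c_1\delta\sqrt{n/m},\qquad\alpha=\frac{\delta^2}m.
$$

Draw $\theta\sim\mathcal N(0,I_m/m)$ and an independent $n\times m$ matrix $W$ with i.i.d. $\mathcal N(0,1/n)$ entries. Give the three blocks the mean demands $-\lambda x$, $\ \delta\,\theta\cdot x$ and $\lambda(2Wx-z)$. This model is supported on $E_m$, and

$$
r(p)=\delta y\,\theta\cdot x+\lambda\big(2z^\top Wx-\|z\|^2-\|x\|^2\big).
$$

*The clairvoyant.* Take $x=\theta/(2\|\theta\|)$, $y=1/2$ and $z=Wx/(2\|Wx\|)$. We have $\mathbb E\|\theta\|\ge\sqrt{2/\pi}$, and the Gaussian Poincaré inequality gives $\mathbb E\|Wx\|\ge(1-1/n)/2$. For small $c_1$, the expected revenue is at least

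$$
\frac\delta4\sqrt{2/\pi}-\frac\lambda{2n}\ge\frac\delta8.
$$

*The seller.* Let $V_t=I+\alpha\sum_{s\le t}x_sx_s^\top$ and $\Lambda=\mathbb E\log\det V_T$. After $t$ periods, the posterior covariance of $\theta$ is $V_t^{-1}/m$. That of each row of $W$ is at least $V_t^{-1}/n$, because $4\lambda^2/n\le\alpha$. Let $\bar\theta_t$ and $\bar W_t$ be the posterior means.

Since $1-1/a\le\log a$ for $a\ge1$,

$$
\mathbb E\|\bar\theta_t\|^2=\frac1m\mathbb E\operatorname{tr}(I-V_t^{-1})\le\frac\Lambda m.
$$

The first term of $r$ therefore contributes at most $\delta T\sqrt{\Lambda/m}$ in expectation.

Conditionally on the history and $p_t$, the mean of $2z_t^\top Wx_t-\|z_t\|^2$ is at most

$$
\|\bar W_{t-1}x_t\|^2\le\mathbb E\big[\|Wx_t\|^2\mid\text{history},p_t\big]-x_t^\top V_{t-1}^{-1}x_t.
$$

The matrix determinant lemma gives $\alpha\sum_tx_t^\top V_{t-1}^{-1}x_t\ge\log\det V_T$. The Gaussian norm bound (Davidson and Szarek 2001, Theorem II.13) states that

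$$
\Pr\big(\|W\|>1+\sqrt{m/n}+a/\sqrt n\big)\le e^{-a^2/2}\qquad\text{for }a\ge0.
$$

It implies $\mathbb E(\|W\|^2-1)_+\le C\sqrt{m/n}$. The seller's expected total revenue is thus at most

$$
\delta T\sqrt{\frac\Lambda m}-\frac{\lambda\Lambda}\alpha+C\lambda T\sqrt{\frac mn}\le\frac{\delta^4T^2}{4m^2\lambda}+Cc_1\delta T=\Big(\frac14+C\Big)c_1\delta T.
$$

For small $c_1$, the Bayes regret is at least $\delta T/16$.

*Truncation.* We have $\Delta_T\le2T\|\Theta\|$ and $\mathbb E\|\Theta\|^2\le CN\delta^2$. Matrices with $\|\Theta\|>K$ therefore contribute at most $CNT\delta^2/K$ to the Bayes regret. This is below $\delta T/32$ once $T$ exceeds a polynomial in $N$ and $1/K$. Hence $\mathfrak R_T(E_m,\mathbb B)\ge\delta T/32$, as claimed. $\blacksquare$
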